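# The Price of Zoom Consistency in Timeline Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

The TimeMachine system of Althoff et al. fills a timeline by maximizing a submodular relevance function under a layout constraint, and it recomputes the timeline whenever the user zooms. An event can therefore vanish when the user zooms in on it. We determine how much relevance must be given up to prevent this. On a screen with $k$ columns and $n$ rows, the best ratio to the optimum that can be guaranteed in every view is (1) $\Theta(\log k/\log\log k)$ for every $n\ge2$; (2) $\Theta(\sqrt k)$ for $n=1$; and (3) $\Theta(1)$ if relevance is additive. The bounds do not depend on the number of events or on the depth of zooming. The lower bounds need only the entity term of the TimeMachine objective. The upper bounds in (1) and (2) hold for all monotone submodular functions and are attained in expected polynomial time.

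## 1. Introduction

A timeline has room for few of the events associated with its subject. Althoff et al. [1] select them by three criteria: relevance, temporal diversity and content diversity. Temporal diversity is a constraint on how many boxes may overlap. Content diversity is part of the objective, which counts each related entity once. Their greedy algorithm obtains a third of the optimum for a given time period. After a zoom it runs again, and nothing ties the new timeline to the old one.

A user who zooms in on an event expects it to stay on the screen. This is a standard requirement for interactive maps [4], but it conflicts with content diversity. Consider an actor who has, in every year, one minor role and one event connected to the same famous franchise. An overview should mention the franchise once and spend its other boxes on minor roles. A view of a single year should show the franchise, yet that box is already taken. If the two events share a date, no amount of zooming separates them.

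**Present work.** We call a rule for selecting events *zoom-consistent* if zooming in never removes an event that is still in view. The *price of zoom consistency* is the smallest factor within which such a rule can always approximate the optimum of every view. Our contributions are as follows:

1. With $n\ge2$ rows, the price is $\Theta(\log k/\log\log k)$, with constants independent of $n$ (Theorems 3.1 and 4.7).
2. With one row, the price is $\Theta(\sqrt k)$ (Theorems 3.2 and 5.3). A second row thus reduces the price exponentially, while further rows change it by at most a constant factor.
3. For additive relevance, the price is bounded by a constant (Theorem 5.4). The growth with $k$ is caused by content diversity.

The results are worst-case and asymptotic. We have not optimized constants, and we report no experiments.

## 2. Zoom-Consistent Timelines

### 2.1 Optimization Problem

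Let $E$ be a finite set of events with real timestamps. The position of an event is its timestamp. Ties in time or value are broken by a fixed order. The objective $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $f_S(e)=f(S\cup\{e\})-f(S)$ for the marginal gain and $w(e)=f(\{e\})$ for the *weight* of $e$. Events of weight zero are discarded.

A *view* is a half-open interval $I=[a,a')$, and we also write $I$ for the set of events in it. The screen is $k$ boxes wide and $n$ boxes high, so one box spans time $t_I=(a'-a)/k$. As in [1], a set $T\subseteq I$ is *feasible* if every interval $[t,t+t_I)$ contains at most $n$ of its events. Let $\mathrm{OPT}(I)$ be the largest value of a feasible set.

**Definition 2.1.** A *policy* assigns a feasible set $T(I)$ to every view $I$. It is *zoom-consistent* if
$$J\subseteq I\quad\Longrightarrow\quad T(I)\cap J\subseteq T(J).$$
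It has *ratio* $\rho$ if $\mathrm{OPT}(I)\le\rho f(T(I))$ for all $I$. We define $\mathrm{Price}(k,n)$ as the supremum, over all instances, of the best ratio of a zoom-consistent policy.

### 2.2 Scales

A *scale* is a power of two, possibly with a negative exponent. The scale of a view $I$ is the scale $\delta$ with $\delta/2<t_I\le\delta$. A set is *$\delta$-separated* if its pairwise distances are at least $\delta$.

If the scale of $I$ is very large or very small, all events of $I$ lie in one interval $[t,t+t_I)$, so a feasible set has at most $n$ events. We fix a finite range of consecutive scales outside which this always happens, and call the views outside that range *trivial*. Our constructions process the range from large scales to small ones. When a view is under discussion, $w^*$ denotes the largest weight in it.

### 2.3 Tokens

A *token* is a copy of an event together with a *credit* $\nu\ge0$. For a set $A$ of tokens, $\nu(A)$ is its total credit and $f(A)$ is the value of its events.

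A set of tokens is *backed* if $\nu(A)\le f(A)$ for all its subsets $A$. It is *doubly backed* if $2\nu(A)\le f(A)$ for all its subsets. By submodularity, a sequence is doubly backed if each credit is at most half the token's gain over its predecessors. We say that $X$ *rejects* a token $o$ if there is a backed $A\subseteq X$ such that $A\cup\{o\}$ is not backed.

**Lemma 2.2.** *If $O$ is doubly backed, the tokens of $O$ rejected by a set $X$ have total credit at most $\nu(X)$.*

*Proof.* Let $Y=\{o_1,\dots,o_m\}$ be the rejected tokens. Choose backed sets $A_i\subseteq X\setminus\{o_i\}$ with $f(A_i\cup\{o_i\})<\nu(A_i)+\nu(o_i)$, and put $U_i=\bigcup_{j\le i}(A_j\cup\{o_j\})$. By submodularity and monotonicity,
$$f(U_i)-f(U_{i-1})\le f(A_i\cup\{o_i\})-f(A_i\cap U_{i-1})\le\nu(A_i\setminus U_{i-1})+\nu(o_i).$$
Summing gives $2\nu(Y)\le f(Y)\le f(U_m)\le\nu(X)+\nu(Y)$. ∎

## 3. Lower Bounds

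In both constructions each event has one related entity, and $f(T)$ is the total weight of the distinct entities in $T$. This is the form of the E2E term in [1].

**Theorem 3.1.** *If $d$ is a positive integer with $(d+3)^d\le k$, then $\mathrm{Price}(k,n)\ge(d+1)/4$ for every $n$. In particular,*
$$\mathrm{Price}(k,n)\ge\Big(\frac14-o(1)\Big)\frac{\log k}{\log\log k}.$$

*Proof.* Let $\beta=d+3$. At each integer time $x\in[0,\beta^d)$, place one event for every *type* $i\in\{0,\dots,d\}$ and every $j\in\{1,\dots,n\}$. Its entity is $(i,\ x\bmod\beta^i,\ j)$, with weight $2^{-i}$.

Choose $x$ uniformly at random. For $0\le\ell\le d$, let $I_\ell$ be the view $[a\beta^\ell,(a+1)\beta^\ell)$, with $a$ an integer, that contains $x$. Since $t_{I_\ell}\le1$, the events of type $\ell$ in this view form a feasible set. Hence $\mathrm{OPT}(I_\ell)\ge n(\beta/2)^\ell$.

Take a zoom-consistent policy of ratio $\rho$. Let $ny_i$ be the expected number of events of type $i$ in $T(I_0)$, so that $\sum_i y_i\le1$. An event shown in $I_\ell$ lies in $I_0$ with conditional probability $\beta^{-\ell}$, and must then be shown there. Thus $T(I_\ell)$ contains at most $n\beta^\ell y_i$ events of type $i$ in expectation.

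All entities of types below $\ell$ together weigh
$$\sum_{i<\ell}n(\beta/2)^i\le n(\beta/2)^\ell\cdot\frac2{d+1}.$$
Dividing $\mathbb E f(T(I_\ell))$ by $n(\beta/2)^\ell$, we obtain
$$\frac1\rho\le\frac2{d+1}+\sum_{i\ge\ell}2^{\ell-i}y_i.$$
Summing over $\ell$ gives $(d+1)/\rho\le4$. ∎

The same proof applies to systems that are randomized, remember the user's earlier views, and are judged by their expected value.

**Theorem 3.2.** $\mathrm{Price}(k,1)\ge\sqrt k$.

*Proof.* Place two events at each time $x\in\{0,\dots,k-1\}$. One has a private entity of weight $1$. The other has an entity of weight $\sqrt k$ that is shared by all times.

If $T([0,k))$ contains no private event, its value is at most $\sqrt k$, while the optimum is at least $k$. If it contains the private event at $x$, then $T([x,x+1))$ has value $1$, while the optimum is $\sqrt k$. ∎

## 4. Event Selection with Two or More Rows

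Let $r=\lfloor n/2\rfloor$, so that $n\le3r$. Write $M(I)$ for the largest value of at most $r$ events of $I$. Any $jr$ events of $I$ then have value at most $jM(I)$.

We use $r$ rows to approximate $M(I)$ (Section 4.1). For another $r$ rows we generate candidate tokens (Section 4.2) and filter them so that different scales rarely collide (Section 4.3).

### 4.1 Selecting a Single Column

**Lemma 4.1.** *There are sets $C(I)\subseteq I$ with $|C(I)|\le r$ and $M(I)\le325f(C(I))$, such that $C(I)\cap J\subseteq C(J)$ whenever $J\subseteq I$.*

*Proof.* A view without events gets the empty set. If $r<27$, take the heaviest event of the view.

Otherwise let $m=\lfloor r/27\rfloor$. For each power of two $\theta$, scan $E$ in time order, adding an event to the current *batch* if its gain over the batch is at least $\theta$. When the batch reaches value $m\theta$, close it and start an empty one. The last event of a closed batch is its *closer*. A batch has at most $m$ events, and any $j$ of them have value at least $j\theta$.

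Let $\theta(I)$ be the largest threshold for which $I$ contains a closed batch. It exists because every event forms a closed batch when the threshold is small enough. Let $B(I)$ be the first closed batch in $I$ at this threshold. Define $C(I)$ to consist of the heaviest event of $I$ and all sets $B(I')\cap I$ with $I'\supseteq I$. The consistency property follows directly.

Put $\theta=\theta(I)$. At threshold $2\theta$, the view contains at most one closer $z$, since two would enclose a closed batch. So at most two batches are current while $I$ is scanned. Their union $Y$, without closers, has value below $4m\theta$, and $f_Y(e)<2\theta$ for every $e\in I\setminus\{z\}$. Therefore
$$f(S)\le6m\theta\qquad\text{for all }S\subseteq I\setminus\{z\}\text{ with }|S|\le m.\tag{1}$$
Since $r\le54m$, we have $M(I)\le w^*+324m\theta\le325f(C(I))$.

It remains to bound $|C(I)|$. Each $B(I')$ has threshold $2^i\theta$ for some $i\ge0$, and it equals $B(I)$ if it lies inside $I$. For each $i$, at most two batches meet $I$ without lying inside it. By (1), each has at most $6m/2^i$ events in $I\setminus\{z\}$. Counting also $z$ and the heaviest event, $|C(I)|\le2+m+24m\le r$. ∎

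Since $\mathrm{OPT}(I)\le3kM(I)$, this settles bounded $k$. For the rest of the section, $k$ exceeds a sufficiently large absolute constant.

### 4.2 Candidate Generation

Put
$$\Lambda=\lceil\log_2k\rceil,\qquad h=\lceil\log_2\Lambda\rceil,\qquad L=\Lambda/h,\qquad s=\Lambda^6,$$
and let $b$ be the power of two in $[\Lambda^{1/4},2\Lambda^{1/4})$. Our target ratio is $O(L)$. Every token now also has a *row* in $\{1,\dots,r\}$ and a *radius*, which is a scale.

There are two kinds of token. Sweep tokens are shared by $\log_2b$ consecutive scales, which saves the factor $\log\log k$. They serve views whose value is spread over many events. Chain tokens serve views whose value is concentrated in at most $s$ events.

**Sweep tokens.** For a scale $\delta$, let $R(\delta)$ be the power of $b$ in $[\delta,b\delta)$. For each value $R$ that occurs, divide the line into half-open *cells* of length $R/b$, and group the cells into *windows* of $k$ consecutive cells.

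Sweep each window once from the left and, separately, once from the right. In each cell a sweep selects $r$ events, or all of them if there are fewer. It always takes an event of largest gain over everything selected so far in that sweep. The $i$th event selected in a cell becomes a token of row $i$ and radius $R$, with credit equal to half its gain.

Let $I$ be a nontrivial view of scale $\delta$, and use the cells for $R=R(\delta)$. Their length is at most $\delta/2<t_I$, so at least $k-1$ cells lie inside $I$. These cells meet at most $b+1$ windows, each in a prefix or a suffix. For a prefix, including a whole window, take its tokens from the left sweep. For a proper suffix, take them from the right sweep. We call these token sets *pieces*, and their union $D(I)$. Each piece is doubly backed.

**Lemma 4.2.** $\mathrm{OPT}(I)\le8\nu(D(I))+6M(I)$.

*Proof.* An optimal set has at most $3r$ events in each cell. The two partial cells therefore contribute at most $6M(I)$.

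Let $Q$ be a piece, and let $O$ be the optimal events in its cells. If $o\in O$ was not selected, then $f_Q(o)$ is at most each of the $r$ gains recorded in its cell. Hence $f(O)\le f(Q)+\sum_{o\in O}f_Q(o)\le4f(Q)=8\nu(Q)$. Now sum over the pieces. ∎

Sort $D(I)$ by decreasing credit. Its first $s+r\lceil1/p\rceil$ tokens, or all of them if there are fewer, form the *head*. The rest form the *tail*. Here $p=\Theta(1/L)$ is fixed in Section 4.3.

**Chain tokens.** For every pair of powers of two $\theta,q$ with $h^7r\le q\le s$, we grow a time-ordered list called a *chain*. At scale $\delta$, we insert events $e$ not yet in the chain for as long as the following conditions can be met:

- **(a)** Some row has no token of this chain at distance less than $\delta$ from $e$.
- **(b)** Every event at distance at most $2\delta$ from $e$ has weight at most $4s\theta$.
- **(c)** After $e$ is inserted with credit $\theta$, every set of at most $q$ consecutive tokens is backed.

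The new token gets a row given by (a), radius $\delta$ and credit $\theta$. After scale $\delta$, each row of the chain is $\delta$-separated.

**Lemma 4.3.** *In any one row, an open interval of length $2\delta$ contains $O(L)$ sweep tokens with radius in $[\delta,k^2\delta]$, and $O(h^2)$ chain tokens with radius at least $\delta$.*

*Proof.* There are $O(L)$ sweep radii $R$ in this range. Each contributes $O(1+b\delta/R)$ tokens, for a total of $O(L+b)=O(L)$.

If two of the chain tokens have credits $\theta$ and $\theta'$, then (c) and (b) show that the weight of the second lies between $\theta'$ and $4s\theta$. So only $O(h)$ values of $\theta$ occur. There are $O(h)$ values of $q$, and each chain contributes at most two tokens. ∎

### 4.3 Candidate Filtering

A token is *live* at scale $\delta$ if its radius is in $[\delta,k\delta]$. Its *rivals* at that scale are the other tokens of its row that lie at distance less than $\delta$ and have radius in $[\delta,k^2\delta]$.

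We will *mark* some of the tokens. The intended rates are $p=c/L$ for sweep tokens and $p'=c/h^2$ for chain tokens. By Lemma 4.3, we can fix the constant $c>0$ so that the rates of a token's rivals always sum to at most $1/10$. A token is *crowded* at scale $\delta$ if it is marked and has a marked rival.

A *test* consists of a scale $\delta$, a rate $\pi$ and a list of $N$ live tokens. There are two kinds.

- A *sweep test* lists the first $N\ge\Lambda^5$ tokens of the tail of a view of scale $\delta$. It has $\pi=p$.
- A *chain test* starts from a chain with parameter $q$, as it stands after scale $\delta$. It takes $q$ consecutive tokens lying in an interval of length $k\delta$, and omits those with radius above $k\delta$. At most one token per row is omitted, so $N\ge q/2$. It has $\pi=p'$.

Go through a list in order. Call a token *fresh* if it forms a backed set together with the tokens accepted so far, and *accept* it if it is fresh and marked. The accepted set is backed. In a chain test every token is fresh, by (c).

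**Lemma 4.4.** *The tokens can be marked so that every test satisfies*
$$\#\text{accepted}\ge\pi\cdot\#\text{fresh}-\frac{\pi N}{10},\qquad\#\text{crowded}\le\frac{\pi N}{5}.\tag{2}$$

The proof uses the Lovász Local Lemma and is given in the Appendix.

Fix such a marking. Above the range of scales, put $S_\delta=\emptyset$. Within the range, obtain $S_\delta$ from $S_{2\delta}$ by adding a maximal set of marked live tokens that keeps every row $\delta$-separated. Below the range, add nothing. For a view $I$ of scale $\delta$, our policy shows the events of
$$T(I)=C(I)\cup(S_\delta\cap I).\tag{3}$$
Each part needs at most $r$ rows, so the set is feasible. The sets $S_\delta$ grow as $\delta$ decreases, so the policy is zoom-consistent.

### 4.4 Approximation Guarantee

Fix a nontrivial view $I$ of scale $\delta$, and write $F=f(S_\delta\cap I)$ and $M=M(I)$.

**Lemma 4.5.** *All but at most $4r$ of the marked, live, uncrowded tokens in $I$ belong to $S_\delta$.*

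*Proof.* If such a token is missing, then $S_\delta$ has a token in the same row at distance less than $\delta$. This blocker is marked and so cannot be a rival. Its radius therefore exceeds $k^2\delta$, and it was added at a scale above $k\delta$.

Blockers in one row are thus more than $k\delta$ apart, and at most two of them lie within $\delta$ of $I$. Each blocks at most two tokens, because the marked, live, uncrowded tokens of a row are $\delta$-separated. ∎

**Lemma 4.6.** *If $O$ is feasible for $I$ and $|O|\le s$, then $f(O)=O(h^8)(F+M)$.*

*Proof.* Remove the events at distance at most $2\delta$ from an endpoint of $I$. There are at most $8n$ of them, with value at most $24M$.

Order the other events and consider each one's gain over its predecessors. The gains below $w^*/s$ sum to at most $w^*\le M$. The remaining events fall into $O(h)$ classes $O_\theta$, where $\theta$ is a power of two and the gains lie in $[2\theta,4\theta)$. Each such class has $w^*<4s\theta$. If $|O_\theta|<32h^7r$, its gains sum to at most $f(O_\theta)\le32h^7M$.

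For a larger class, choose a power of two $q$ with $16q\le|O_\theta|<32q$. We claim that after scale $\delta$, the chain $(\theta,q)$ has at least $q$ tokens in $I$. Suppose it does not. Every event of $O_\theta$ satisfies (b), so it falls into one of three cases.

- *It is in the chain.* There are fewer than $q$ such events.
- *It violates (a).* Then it is at distance less than $\delta$ from $r$ tokens of the chain, all in $I$. Each token is this close to at most $4n\le12r$ events of $O$. So there are fewer than $12q$ such events.
- *It violates (c).* Then, with credit $\theta$, it is rejected by the set consisting of the chain's tokens in $I$ and up to $q$ next tokens on either side. This set has credit below $3q\theta$, and $O_\theta$ is doubly backed with credits $\theta$. By Lemma 2.2 there are fewer than $3q$ such events.

Hence $|O_\theta|<16q$, a contradiction.

Apply (2) to the test given by $q$ consecutive tokens of this chain in $I$. By Lemma 4.5, at least $0.35p'q-4r$ of them lie in $S_\delta$. This is at least $p'q/4$, because $p'q\ge ch^5r\ge40r$. These tokens are backed, so $F\ge\theta p'q/4$. The gains of the class therefore sum to at most $128\theta q\le512F/p'=O(h^2)F$. Summing over the classes proves the lemma. ∎

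**Theorem 4.7.** *For every $n\ge2$, the policy (3) has ratio $O(\log k/\log\log k)$, with an absolute constant.*

*Proof.* By Lemma 4.1 it suffices to show that $\mathrm{OPT}(I)=O(L)(F+M)$. Trivial views have $\mathrm{OPT}(I)\le3M$. For the others, Lemma 4.2 reduces the task to bounding the credits of the head $H$ and of the tail.

*The head.* Group the first $s$ tokens by piece and by cell index modulo $2b+1$. Each of the $O(b^2)$ groups is backed. It is also feasible, because its cells are at least $2\delta$ apart. By Lemma 4.6, these tokens have total credit $O(b^2h^8)(F+M)$. The rest of the head splits into at most $\lceil1/p\rceil+b+1$ backed sets of at most $r$ tokens each. Since $b^2h^8=O(L)$,
$$\nu(H)=O(L)(F+M).$$

*The tail.* Suppose the tail is nonempty, with credits $\nu_1\ge\dots\ge\nu_m$ of sum $W$, and put $\nu_{m+1}=0$. Since $p\ge1/\Lambda$, we have $p|H|\ge\Lambda^5+r$. Hence
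$$(\Lambda^5+r)\nu_1\le p\,\nu(H).\tag{4}$$

Run the acceptance procedure on the whole tail, and let $A$ be the accepted set. Every token that is not fresh is rejected by $A$. Applying Lemma 2.2 to each piece, these tokens have total credit at most $(b+1)\nu(A)$.

The inequalities (2) hold for all prefixes of the tail of length at least $\Lambda^5$. For shorter prefixes they hold trivially with an additive error of $\Lambda^5$. Multiply the inequalities for length $N$ by $\nu_N-\nu_{N+1}$ and sum over $N$. This gives
$$\nu(A)\ge p\big(W-(b+1)\nu(A)\big)-0.1pW-\Lambda^5\nu_1,$$
$$\nu(\text{crowded})\le0.2pW+\Lambda^5\nu_1.$$
As $p(b+1)\le1/2$, the first inequality implies $\nu(A)\ge0.6pW-\Lambda^5\nu_1$. The set $A$ is backed, so Lemma 4.5 and (4) yield
$$F\ge\nu(A\cap S_\delta)\ge0.4pW-(2\Lambda^5+4r)\nu_1\ge0.4pW-4p\,\nu(H).$$
Thus $W\le2.5F/p+10\nu(H)=O(L)(F+M)$. ∎

## 5. Event Selection with One Row

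With one row we cannot reserve space for the heaviest event. We instead limit how much lighter an event may be than the events it hides.

### 5.1 Display Rule

We choose *picks* scale by scale. At scale $\delta$, an event is *free* if it is at distance at least $\delta$ from all picks made so far. Only free events are picked, and a pick made at scale $\delta$ has radius $\delta$.

Let $m_\delta(e)$ be the largest weight at distance at most $2\delta$ from $e$. For a pick of radius $\delta$, put $\mu(e)=m_\delta(e)$. An event that is never picked has radius $0$ and $\mu(e)=w(e)$. Rank the events by decreasing $\mu$, then by decreasing radius, and then by the fixed order.

The policy shows $e\in I$ unless a higher-ranked event of $I$ lies at distance less than $t_I$ from it. This is feasible. It is zoom-consistent because zooming in only removes competitors. For a view $I$ of scale $\delta$, write $F=f(T(I))$, and let $P$ be the set of picks in $I$ with radius at least $\delta$.

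**Lemma 5.1.** *Every event of $P$ is shown. If $\mu(e)\le\alpha w(e)$ for all $e$, then $w^*\le\alpha F$.*

*Proof.* Let $g\in P$ have radius $R$, and let $e\ne g$ be at distance less than $t_I\le R$ from it. Then $e$ has radius at most $R/2$. The event defining $\mu(e)$ is therefore within $2R$ of $g$. So $\mu(e)\le\mu(g)$, and $g$ outranks $e$.

For the second claim, the highest-ranked event of $I$ is shown and has $\mu\ge w^*$. ∎

Call $e$ a *peak* at scale $\delta$ if $m_\delta(e)\le2w(e)$. Call $e\in I$ *shielded* if it is at distance at most $2\delta$ from an endpoint of $I$, or at distance less than $\delta$ from $P$. An unshielded event is free throughout scale $\delta$.

Let $O$ be an optimal set for $I$. From each $o\in O$, start a *walk*: while the current event is neither shielded nor a peak, move to the heaviest event within distance $2\delta$. The walk stays in $I$, and the weight more than doubles at every step.

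**Lemma 5.2.** *The events of $O$ whose walks end at shielded events have total weight $O\big(w^*+\sum_{g\in P}\mu(g)\big)$.*

*Proof.* Charge $o$ to an endpoint or a pick $g$ that shields the end of its walk. If the walk has $j$ steps, then $w(o)$ is at most $2^{-j}w^*$ or $2^{-j}\mu(g)$, respectively. Also, $o$ lies within $(2j+2)\delta$ of the point charged. Since $O$ is $\delta/2$-separated, each point is charged by $O(j+1)$ walks of $j$ steps. The series $\sum_j(j+1)2^{-j}$ converges. ∎

### 5.2 Approximation Guarantee

We may assume $k\ge4$, since showing only the heaviest event has ratio $k$. Put $\alpha=\lceil\sqrt k\rceil$ and $\Lambda=\lceil\log_2k\rceil$. Divide the powers of two into *bands* of $\lceil\Lambda/4\rceil$ consecutive values.

At scale $\delta$, divide the line into windows of length $k\delta/2$. For each window, each direction and each power of two $v$, make two scans of the window.

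- The *strong scan* picks the first free peak with weight in $[v,2v)$, if there is one.
- The *weak scan* picks each free event $e$ with $m_\delta(e)\le\alpha v$ and gives it credit $v$, provided that the weak picks of $v$'s band remain backed within every interval of length $k\delta$. It stops after $\alpha$ picks.

The condition on bands is preserved when $\delta$ decreases. A weak pick has weight at least its credit, so $\mu\le\alpha w$ holds for all events.

**Theorem 5.3.** *For $n=1$, this policy has ratio $O(\sqrt k)$.*

*Proof.* Lemma 5.1 gives $w^*\le\alpha F$, which settles trivial views. Fix a nontrivial view $I$ of scale $\delta$ that contains an event.

For each $v$, an interval of length $3k\delta$ contains $O(\Lambda)$ strong picks and $O(\alpha\Lambda)$ weak picks of radius at least $\delta$. Indeed, it meets $O(1)$ windows at each scale from $\delta$ to $4k\delta$, and it contains at most one pick of larger radius.

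*Walks that end at shielded events.* Every pick in $P$ has $v\le F$. A strong pick has $\mu<4v$, so the strong picks contribute $O(\Lambda F)$ to $\sum_P\mu$.

Since $|P|\le k$, the weak picks with $v\le F/k$ have total credit at most $F$. The other weak picks lie in $O(1)$ bands. Within a band they are backed, so they have credit at most $F$ per band. As $\mu\le\alpha v$, the weak picks contribute $O(\alpha F)$ to $\sum_P\mu$. By Lemma 5.2, these walks account for value $O(\alpha F)$.

*The remaining walks.* Let $O'$ be the set of their starting events, all of which are unshielded. The walk from $o\in O'$ ends at an unshielded peak $x$.

The view is longer than a window, so it meets each window in a prefix or a suffix. Consider the strong scan for the window and weight of $x$ that starts inside $I$. Since $x$ is free, this scan makes a pick in $I$. Hence $w(x)\le2F$, and $m_\delta(o)\le2w(x)\le4F$.

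Choose $v$ with $4F\le\alpha v<8F$. The set $P$ has fewer than $\alpha$ weak picks of credit $v$, since otherwise $F\ge\alpha v$. So every $o\in O'$ is reached by a weak scan for $v$ that starts inside $I$. It is free and has $m_\delta(o)\le\alpha v$, yet it is not picked. Thus $o$, with credit $v$, is rejected by the set $X$ of weak picks of $v$'s band that have radius at least $\delta$ and lie within $k\delta$ of $I$. By the count above,
$$\nu(X)=O(\alpha\Lambda k^{1/4}v)=O(kv).$$

Order $O'$ and give each event half its gain as credit. The credits below $v$ sum to at most $kv$. An event with credit at least $v$ is still rejected by $X$, so these credits sum to at most $\nu(X)$ by Lemma 2.2. Therefore $f(O')=O(kv)=O(\alpha F)$. ∎

### 5.3 Removing Content Diversity

The same display rule handles objectives that count a repeated entity every time it appears.

**Theorem 5.4.** *If $f$ is additive, there is a zoom-consistent policy of ratio $O(1)$ for all $k$ and $n$.*

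*Proof.* For $n=1$, pick free peaks at each scale until none remains. Then every walk in a nontrivial view ends at a shielded event. We have $\mu\le2w$, so $w^*\le2F$, and additivity gives $\sum_P\mu\le2F$. Lemma 5.2 proves the claim.

The same policy serves $n\le3$, because taking every $n$th event splits a feasible set into $n$ one-row sets.

For $n\ge4$, show the $\lfloor n/2\rfloor$ heaviest events of $I$. Also show every event of $I$ that is among the $\lfloor n/4\rfloor$ heaviest in its dyadic cell $[j\delta,(j+1)\delta)$. Both rules are zoom-consistent. Their union is feasible because a box meets at most two cells. An optimal set has at most $2n$ events per cell. So the second rule loses a constant factor on the cells inside $I$, and the first loses a constant factor on the two partial cells. ∎

## 6. Related Work

The objective and the layout constraint come from Althoff et al. [1], whose guarantee treats each view separately.

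Zoom consistency comes from map labeling. Been, Daiches and Yap [4] formulated it, and Been et al. [5] approximate the total range of scales over which labels are visible. Das Sarma et al. [9] thin geographic data consistently across zoom levels. Nutanong et al. [17] hide entries that lie near more important ones, which is the kind of rule used in Section 5.1.

Two papers are closest to our question. Bonerath et al. [7] precompute consistent map labelings for all windows of a time slider, with an additive objective aggregated over the windows. Guo et al. [14] select representative, well-separated map objects. They give an approximation algorithm for one view and extend it to respect the previous display. We know of no earlier nontrivial bound on what a zoom-consistent submodular selection loses against the unconstrained optimum of every view.

Other notions of stability in submodular maximization have a constant price. For nested solutions under a growing cardinality constraint, it lies between $1.25$ and $1.373$ [6]. With a known arrival sequence and constant recourse, the best deterministic approximation threshold is $3/4$ [3]. Theorem 3.1 shows that no constant is possible for zooming.

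Our proofs use several known techniques. The sweeps are the locally greedy algorithm of Fisher, Nemhauser and Wolsey [12]. The batches adapt threshold methods for streams and sliding windows [2, 11]. Backed sets are vectors in Edmonds' polymatroid [10], and Lemma 2.2 is a standard type of uncrossing argument. Marking tokens and discarding collisions follows contention resolution [8].

## 7. Future Work

**Practical constants.** The construction of Section 4 is designed for very large $k$. Its bound says little about an ordinary screen, where a simpler policy and a user study would be more informative.

**Deterministic computation.** The finished policy is deterministic, but we use randomness to find the marking. We have not derandomized this step.

**Maps.** Our analysis uses the fact that a view has only two partial cells. In the plane their number grows with the screen size, and the price of zoom consistency remains open there.

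## 8. Conclusions

We determined, up to constant factors, the cost of keeping events on a timeline while the user zooms in. It is $\Theta(\sqrt k)$ with one row and $\Theta(\log k/\log\log k)$ with any larger number of rows. Without content diversity it is constant.

## Appendix

### A.1 Proof of Lemma 4.4

We use two published results.

**Azuma–Hoeffding inequality [15].** Suppose a martingale starts at $0$ and has at most $N$ increments, each lying in an interval of length $1$. Then its final value exceeds $a>0$ with probability at most $\exp(-2a^2/N)$.

**Local Lemma [16].** Let finitely many bad events be determined by finitely many independent variables. Write $Q'\sim Q$ if two distinct bad events share a variable. Suppose there are numbers $x_Q\in(0,1)$ with
$$\Pr[Q]\le x_Q\prod_{Q'\sim Q}(1-x_{Q'})$$
for every $Q$. Then some assignment avoids all bad events. Repeatedly resampling the variables of a violated event finds one in at most $\sum_Qx_Q/(1-x_Q)$ expected steps.

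Mark the tokens independently at their rates $p$ and $p'$. Each distinct test gives one bad event $Q$, namely that (2) fails.

**Probability of failure.** Whether a token is fresh depends only on the marks of earlier tokens in the list. Hence
$$\#\text{accepted}-\pi\cdot\#\text{fresh}=\sum_i\mathbf 1[i\text{ fresh}]\big(\mathbf 1[i\text{ marked}]-\pi\big)$$
is the final value of a martingale. The first inequality of (2) therefore fails with probability at most $\exp(-\pi^2N/50)$.

Each token is crowded with probability at most $\pi/10$. Split the list into $\chi$ classes such that tokens of the same class and row are at least $2\delta$ apart. For a sweep test, use the cell index modulo $\chi=2b+1$. For a chain test, alternate within each row, so that $\chi=2$.

Within a class, the crowding indicators depend on disjoint sets of marks and are independent. If the second inequality fails, the count in some class exceeds its mean by $\pi N/(10\chi)$. Altogether,
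$$\Pr[Q]\le(\chi+1)\exp\Big(-\frac{\pi^2N}{50\chi^2}\Big).$$

A sweep test has $\pi^2/\chi^2=\Omega(\Lambda^{-5/2})$ and $N\ge\Lambda^5$. A chain test has $\pi^2/\chi^2=\Omega(h^{-4})$ and $N\ge h^7/2$. Put
$$x_Q=\begin{cases}\exp(-N/\Lambda^3)&\text{for a sweep test,}\\ \exp(-N/h^5)&\text{for a chain test.}\end{cases}$$
For large $k$ we then have $\Pr[Q]\le x_Q^2$ and $x_Q\le1/2$.

**Dependencies.** A test depends only on the marks of its tokens and their rivals. By Lemma 4.3 there are $O(LN)$ of these, which is at most $\Lambda N$ for large $k$.

Now fix a token $g$ of radius $R$. Its mark affects only tests with scale in $[R/k^2,R]$, and there are $O(\Lambda)$ such scales. Fix one of them, $\delta$.

A tail is determined by the first and last cells of its view. These cells have length at least $\delta/b$. If the test depends on $g$, they lie within $(k+1)\delta$ of it. So there are $O(b^2k^2)$ possible tails, and each contributes at most
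$$\sum_{N\ge\Lambda^5}e^{-N/\Lambda^3}=O\big(\Lambda^3e^{-\Lambda^2}\big)$$
to the sum of the $x_Q$.

A chain test that depends on $g$ contains a token of $g$'s row, of radius at least $\delta$, at distance less than $\delta$ from $g$. By Lemma 4.3 there are $O(h^2)$ such tokens. Each belongs to at most $s$ chain tests of this scale, and each of these has $x_Q\le e^{-h^2/2}$.

Since $k\le2^\Lambda$ and $\Lambda\le2^h$, for large $k$ we obtain
$$\sum_{Q\text{ depending on }g}x_Q=O\big(\Lambda^4b^2k^2e^{-\Lambda^2}+\Lambda h^2s\,e^{-h^2/2}\big)\le\Lambda^{-5}.\tag{5}$$
Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, every test satisfies
$$\prod_{Q'\sim Q}(1-x_{Q'})\ge\exp(-2N/\Lambda^4)\ge x_Q.$$
Together with $\Pr[Q]\le x_Q^2$, this verifies the hypothesis of the Local Lemma. ∎

### A.2 Running Time

Assume rational timestamps and a value oracle for a rational-valued $f$. We measure time in terms of $|E|$, $k$, $n$ and the bit lengths of the timestamps and values.

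Only polynomially many scales and thresholds matter, and each scale has at most $|E|$ nonempty windows. The numbers of batches, tokens and tests are therefore polynomial. A set is backed exactly when the submodular function $f-\nu$ is nonnegative on all its subsets, which can be decided in polynomial time [13]. By (5), the expected number of resampling steps is at most the number of tokens.

Thus the policy of Section 4 is built in expected polynomial time, and the policies of Section 5 are built in deterministic polynomial time. Each then answers any view deterministically in polynomial time.
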